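\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sq}{sq}
\newcommand{\ac}{_{\mathrm{ac}}}
\newcommand{\dc}{_{\mathrm{dc}}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Nonlinear Period-Aware Asymptotic Gain:\\
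Two-Sided Bounds and Two Exactly Solvable Regimes\\
with Application to a Phase-Locked Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The period-aware asymptotic gain (PAG) bounds the mean (DC) and the ripple (AC) of a steady output in terms of the mean and the ripple of a periodic input. Ponomarev, Gr\"oll, and Hagenmeyer found it exactly for linear systems and proposed an upper estimate for contractive nonlinear ones. We show that this estimate can fail if the input has an offset. Under the same assumptions, we enclose the exact PAG between bounds whose distance is quadratic in the ripple alone. We then determine the exact nonlinear gain in two regimes. For any fixed period and sufficiently small ripple, its AC component is given by a geometrically convergent iteration, provided that the linearization satisfies a regularity condition. For nondegenerate input-affine systems with one input, and all sufficiently short periods, both components are found at every admissible amplitude: the worst input is exactly a square wave or, for the DC component, possibly a constant. A phase-locked loop serves as an example.
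\end{abstract}

\section{Introduction}

The \emph{period-aware asymptotic gain} (PAG) adapts the asymptotic gain of input-to-state stability~\cite{sontag} to periodic forcing. It was introduced by Ponomarev, Gr\"oll, and Hagenmeyer~\cite{pgh}. One is given the period $T$ of the input, a bound $d$ on its mean (the \emph{offset}), and a bound $a$ on its deviation from the mean (the \emph{ripple}). The PAG returns the corresponding two bounds for the steady output. The waveform is arbitrary, so the best such bounds are the values of infinite-dimensional optimization problems.

For linear systems these problems are solved in \cite[Theorem~1]{pgh} by a geometric median. For nonlinear systems they are nonconvex, and \cite[Theorem~2]{pgh} offers an upper estimate: the gain of the linearization at the origin plus a remainder that is quadratic in the whole input. Our subject is the \emph{exact} nonlinear gain. We keep the assumptions of that theorem, namely smoothness and contraction in a compact absorbing set, and prove the following.
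\begin{itemize}
\item The estimate of~\cite{pgh} omits a term of order $da$ and is not valid as stated (Proposition~\ref{pr:counter}). We replace it with explicit upper and lower bounds that are $O(a^2)$ apart, uniformly in the period and the admissible offset (Theorem~\ref{th:twosided}).
\item Every trial input yields a further pair of bounds on the AC gain. Fix $T$ and $d$. Unless the linearized AC gain vanishes, one explicit trial input per operating point and output direction reduces the gap to $o(a^2)$. If the linearization is also regular and $a$ is below a threshold, an iteration \emph{closes the gap}, with an error of order $a^{2j+1}$ after $j$ steps (Theorem~\ref{th:exact}). The input may be a vector and may enter nonlinearly.
\item Suppose that a scalar input enters affinely and that certain leading coefficients do not vanish. Then, for all sufficiently short periods, \emph{both} components of the exact PAG are attained by square waves or constants (Theorem~\ref{th:square}). There is no remainder term, no smallness condition on $a$ or $d$, and no restriction on the state dimension.
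\end{itemize}

These results should be compared with other frequency-dependent descriptions of nonlinear systems. Frequency response functions~\cite{pavlov,moreschini} are exact for a parametrized family of inputs. Contraction gives error bounds for approximations of the periodic response~\cite{coogan}. The recent nonlinear Bode diagrams~\cite{krebbekx1,krebbekx2} bound root-mean-square gains, and \cite{krebbekx1} also bounds the output amplitude for half-wave symmetric inputs with a square-integrable derivative. None of them is aimed at the exact worst case over all bounded periodic waveforms.

The DC component is closely related to optimal periodic control and to the \emph{gain of entrainment}. The closest exact results known to us concern a one-dimensional state~\cite{bayen,guilmeau}; there, optimality of controls with two switchings was proved in~\cite{bayen} under structural hypotheses. In higher dimensions there are tests and expansions near a constant input~\cite{bittanti,katz}, sign criteria for cascades~\cite{massas}, and short-period expansions for prescribed switching sequences~\cite{benner,zuyev}. As noted in~\cite{massas}, explicit maximizers have been available only in simple settings. Theorem~\ref{th:square} identifies the global maximizers among all measurable inputs. Its AC part is a nonlinear counterpart of the Bohr--Favard inequality~\cite{favard}, in which the square wave is extremal for a chain of integrators.

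Several of our tools are classical. We use an increment formula of Rozonoer's type~\cite{rozonoer}. The iteration is a version, with prescribed mean, of the Krylov--Chernous'ko method~\cite{krylov}, whose use for weakly controlled systems is well known~\cite{lyubushin}. Quadratic growth in $L^1$ at simple switchings is familiar from bang-bang theory~\cite{felgenhauer}, and our proof of it borrows the monotonicity argument of~\cite{topkis}. The coefficient that governs the DC gain is the one in the generalized Legendre--Clebsch condition~\cite{kelley}.

Section~\ref{se:pag} fixes the setting and gives the counterexample. General systems are treated in Section~\ref{se:general} and input-affine ones in Section~\ref{se:affine}. Section~\ref{se:example} returns to the synchronization circuit of~\cite{pgh}.

\section{Preliminaries}

Vectors carry the Euclidean norm and matrices the induced norm. For a $T$-periodic function $z$, identified with its restriction to a period:
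\begin{itemize}
\item $z\dc=\mean z=\frac1T\int_0^T z\dif t$ and $z\ac=z-z\dc$;
\item $\norm z_\infty$ is the essential supremum of $\norm{z(t)}$, and $\norm z_1=\int_0^T\norm{z(t)}\dif t$;
\item $\sq(t)=\sign\sin(2\pi t/T)$ is the \emph{square wave}.
\end{itemize}
For a continuous $k\colon[0,T]\to\R^m$:
\begin{itemize}
\item $D(k)=\min_{\mu\in\R^m}\norm{k-\mu}_1$;
\item the minimizer is the \emph{geometric median} $\med k$.
\end{itemize}
The median is unique. Indeed, if there were two, equality in the triangle inequality would confine $k$ to the line through them, outside the open segment between them. By continuity $k$ would stay on one side, and the nearer point would be strictly better. Uniqueness implies that $\med k$ is continuous in $k$ for the uniform norm.

The linear theory of~\cite{pgh} rests on the identity
\begin{equation}\label{eq:dual}
\max\Big\{\int_0^T k\cdot w\dif t:\ \mean w=0,\ \norm w_\infty\le a\Big\}=aD(k).
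\end{equation}
The bound follows by subtracting $\mu=\med k$ from $k$. The optimality condition for $\mu$ supplies an admissible $w$ that equals $a(k-\mu)/\norm{k-\mu}$ wherever $k\ne\mu$, and this $w$ attains it. We shall also use the elementary inequality
\begin{equation}\label{eq:ball}
e\cdot(ae-\nu)\ge\frac{\norm{ae-\nu}^2}{2a}\qquad\text{if }\norm e=1,\ \norm\nu\le a.
\end{equation}

\section{Period-Aware Asymptotic Gain}\label{se:pag}

\subsection{Definition}

The system under study is
\begin{equation}\label{eq:sys}
\dot x=\Phi(x,u):=Ax+Bu+Ff(x,u),\qquad y=h(x):=Cx+g(x),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and $f,g\in C^\infty$. We fix an open set $\mathcal X_0\ni0$ of initial states and a level $\ell>0$. A measurable input is \emph{admissible} if $\norm u_\infty\le\ell$. The following are Assumptions~1--3 of~\cite{pgh} at this level, without the normalization of $f$ and $g$ at the origin, which we do not need.

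\begin{assumption}\label{as:set}
There is a compact set $\cS$ which, under every admissible input, is forward invariant and is reached in finite time from each point of $\mathcal X_0$.
\end{assumption}

\begin{assumption}\label{as:contr}
There are $K\ge1$ and $\sigma>0$ such that any two solutions in $\cS$ with the same admissible input obey $\norm{x(t)-\bar x(t)}\le K\ee^{-\sigma t}\norm{x(0)-\bar x(0)}$ for $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:quad}
For $x,\bar x\in\cS$ and $\norm u,\norm{\bar u}\le\ell$, the first-order Taylor remainders of $f$ about $(\bar x,\bar u)$ and of $g$ about $\bar x$ are bounded by $M_f(\norm{x-\bar x}^2+\norm{u-\bar u}^2)$ and $M_g\norm{x-\bar x}^2$, respectively.
\end{assumption}

These assumptions stand throughout. By smoothness, the third one only names two constants. For an admissible $T$-periodic $u$, some power of the period map contracts $\cS$. Hence $\cS$ contains exactly one $T$-periodic solution $\hat x_u$, and it attracts $\cS$ and $\mathcal X_0$. Write $\hat y_u=h(\hat x_u)$.

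\begin{definition}
For $d,a\ge0$ with $d+a\le\ell$, the \emph{exact PAG} is the pair
\[
\gamma\dc=\sup\norm{(\hat y_u)\dc},\qquad \gamma\ac=\sup\norm{(\hat y_u)\ac}_\infty,
\]
where $u$ ranges over the $T$-periodic inputs with $\norm{u\dc}\le d$ and $\norm{u\ac}_\infty\le a$.
\end{definition}

This pair is nondecreasing in $(d,a)$ and is the least PAG in the sense of \cite[Definition~2]{pgh}.

\subsection{Dependence on the Input}

Put $A_u(t)=\partial_x\Phi(\hat x_u(t),u(t))$ and
\[
K_T=\frac K{1-\ee^{-\sigma T}},\qquad
M_\Phi=\max_{x\in\cS,\,\norm u\le\ell}\norm{\partial_u\Phi(x,u)},\qquad
M_h=\max_{x\in\cS}\norm{h'(x)}.
\]

\begin{lemma}\label{le:basic}
Let $u$ and $w$ be admissible and $T$-periodic.
\begin{enumerate}
\item[(a)] The solution $\hat x_u$ lies in the closure of the interior of $\cS$.
\item[(b)] For $T$-periodic $b$, each of the equations $\dot z=A_uz+b$ and $-\dot z=A_u\trans z+b$ has a unique $T$-periodic solution, and $\norm z_\infty\le\min\{K\norm b_\infty/\sigma,\,K_T\norm b_1\}$. In the second bound $b$ may contain impulses, counted by their mass.
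\item[(c)] The map $\theta\mapsto\hat x_{w+\theta(u-w)}$ is $C^1$ on $[0,1]$, and its derivative is the periodic solution of the variational equation. Consequently,
\begin{equation}\label{eq:lip}
\norm{\hat x_u-\hat x_w}_\infty\le M_\Phi\min\{K\norm{u-w}_\infty/\sigma,\ K_T\norm{u-w}_1\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sets $\{x(0)\in\mathcal X_0: x(j)\in\cS\}$, $j\in\mathbb N$, are relatively closed and cover $\mathcal X_0$. By Baire's theorem one of them has an interior point. Flow maps are open, so the interior of $\cS$ is nonempty and forward invariant. Solutions that start there converge to $\hat x_u$.

(b) By Assumption~\ref{as:contr}, the Jacobian of the flow from time $\tau$ to time $t\ge\tau$ has norm at most $K\ee^{-\sigma(t-\tau)}$ in the interior of $\cS$, hence also on its closure. By (a), this bounds the transition matrix $\Xi(t,\tau)$ of $A_u$. The periodic solutions are $\int_{-\infty}^t\Xi(t,\tau)b(\tau)\dif\tau$ and $\int_t^\infty\Xi(\tau,t)\trans b(\tau)\dif\tau$, which gives the estimates.

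(c) The period map is smooth in the initial state and in $\theta$. Its fixed point in $\cS$ is continuous in $\theta$ by uniqueness and compactness. Since $\Xi(T,0)$ has spectral radius below one, the implicit function theorem applies. The derivative solves the first equation in (b), along the intermediate input, with $b=\partial_u\Phi\,(u-w)$. Integration in $\theta$ gives~\eqref{eq:lip}.
\end{proof}

A constant input $c$ thus produces an equilibrium $\hat x_c$ that is continuous in $c$ and has a Hurwitz matrix $A_c$.

\subsection{Does the offset affect the AC gain?}

In \cite[Theorem~2 and Corollary~1]{pgh}, the AC estimate does not involve $d$ as long as the first branch of Eq.~(42a), respectively (51a), of that paper applies. The exact gain behaves differently.

\begin{proposition}\label{pr:counter}
The system $\dot x=-x+u+u^2/100$, $y=x$, satisfies the hypotheses of \cite[Theorem~2 and Corollary~1]{pgh}. It violates their conclusions for every $T>0$, every $d\in(0,1)$, and all sufficiently small $a>0$.
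\end{proposition}

\begin{proof}
Take the input bound $1$, $\cS=[-2,2]$, $F=1$, $M_f=1/100$, and any $M_g>0$. All linear AC gains involved equal $\tau=\tanh(T/4)<1$, the peak of the response of $\dot x=-x+u$ to $\sq$. The test for the first branch reads $\tau(0.32+0.02a^2+a)\le4$ and is passed. Both results therefore assert $\gamma\ac\le\tau a+O(a^2)$. However, for $u=d+a\sq$ the AC part of $u+u^2/100$ is $(1+d/50)a\sq$. Hence $\gamma\ac\ge(1+d/50)\tau a$.
\end{proof}

The gap is in \cite[Eq.~(37)]{pgh}, where the difference $f(\hat x,u)-f(\hat x\dc,u\dc)$ is bounded without its linear part. That part vanishes at the origin but not at a shifted operating point. The linear theorem of~\cite{pgh} is unaffected.

\section{General Case}\label{se:general}

\subsection{Two-Sided Estimate}

We linearize at every equilibrium $\hat x_c$ with $\norm c\le d$. Let $B_c=\partial_u\Phi(\hat x_c,c)$ and $C_c=h'(\hat x_c)$. For $t\in[0,T]$ and a unit vector $v\in\R^p$, let
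\[
R_c(t)=\ee^{A_ct}(I-\ee^{A_cT})^{-1},\qquad
\tilde R_c=R_c-\mean{R_c},\qquad
k_{c,v}(t)=\big(C_c\tilde R_c(T-t)B_c\big)\trans v.
\]
By~\eqref{eq:dual}, the AC gain of the linearization is $\Gamma(c)=\max_vD(k_{c,v})$. Set
\[
\gamma_0=\max_{\norm c\le d}\norm{h(\hat x_c)},\qquad \Gamma^*=\max_{\norm c\le d}\Gamma(c).
\]
The deviation of the state from $\hat x_c$ will be measured by
\begin{gather*}
\alpha_c=M_f\norm{R_cF}_1,\qquad
\eta_c=a\max_{\norm e=1}D(B_c\trans R_c\trans e)+\alpha_ca^2,\\
\xi_c=\min\Big\{\frac{KM_\Phi a}\sigma,\ \frac{2\eta_c}{1+\sqrt{1-4\alpha_c\eta_c}}\Big\},
\end{gather*}
where the second entry is dropped unless $4\alpha_c\eta_c<1$.

\begin{theorem}\label{th:twosided}
Under Assumptions~\ref{as:set}--\ref{as:quad}, for any $T>0$ and $d+a\le\ell$, let
\begin{align*}
\varepsilon\dc(c)&=M_f\norm{C_cA_c^{-1}F}\,(\xi_c^2+a^2)+M_g\xi_c^2,\\
\varepsilon\ac(c)&=M_f\norm{C_c\tilde R_cF}_1(\xi_c^2+a^2)+2M_g\xi_c^2.
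\end{align*}
Then, with suprema over $\norm c\le d$,
\begin{gather*}
\gamma_0\le\gamma\dc\le\sup_c\big(\norm{h(\hat x_c)}+\varepsilon\dc(c)\big),\\
\sup_c\big(a\Gamma(c)-\varepsilon\ac(c)\big)\le\gamma\ac\le\sup_c\big(a\Gamma(c)+\varepsilon\ac(c)\big).
\end{gather*}
In particular, $\gamma\dc=\gamma_0+O(a^2)$ and $\gamma\ac=a\Gamma^*+O(a^2)$, uniformly in $T$ and $d$.
\end{theorem}

\begin{proof}
Let $c=u\dc$ and $z=\hat x_u-\hat x_c$. By Assumption~\ref{as:quad},
\[
z(t)=\int_0^TR_c(\tau)\,(B_cu\ac+F\tilde f)(t-\tau)\dif\tau,\qquad
\hat y_u=h(\hat x_c)+C_cz+\tilde g,
\]
where $\norm{\tilde f}\le M_f(\norm z^2+a^2)$ and $\norm{\tilde g}\le M_g\norm z^2$. With~\eqref{eq:dual} this gives $\norm z_\infty\le\eta_c+\alpha_c\norm z_\infty^2$. The same inequality holds for the inputs $c+\theta u\ac$, $\theta\in[0,1]$, along which $\norm z_\infty$ varies continuously from zero. If $4\alpha_c\eta_c<1$, it therefore cannot pass the smaller root of the associated equation. Together with~\eqref{eq:lip}, this proves $\norm z_\infty\le\xi_c$.

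Since $\int_0^TR_c\dif t=-A_c^{-1}$, we have $(\hat y_u)\dc=h(\hat x_c)-C_cA_c^{-1}F\mean{\tilde f}+\mean{\tilde g}$. This is the upper DC bound, and constant inputs give the lower one. Subtracting the mean, we find
\begin{equation}\label{eq:first}
\Big|v\cdot(\hat y_u)\ac(0)-\int_0^Tk_{c,v}\cdot u\ac\dif t\Big|\le\varepsilon\ac(c).
\end{equation}
The class of inputs is invariant under time shifts, so \eqref{eq:dual} and~\eqref{eq:first} yield both AC bounds. Uniformity follows from $\norm{R_c}_1\le K/\sigma$ and $\xi_c\le KM_\Phi a/\sigma$.
\end{proof}

\begin{remark}
The bounds coincide for pure DC inputs of any admissible size. The order $a^2$ in the DC expansion is optimal: in Proposition~\ref{pr:counter}, the square wave raises the mean output by $a^2/100$.
\end{remark}

\subsection{Calculating the Exact AC Gain}

To remove the remaining error, we linearize along a periodic solution instead of an equilibrium. A \emph{pair} will mean $(c,v)$ with $\norm c\le d$ and $\norm v=1$. Given a pair, let $\cB_c$ consist of the $T$-periodic inputs with $\norm{u-c}_\infty\le a$, and let
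\[
\cW_c=\{u\in\cB_c:\mean u=c\},\qquad J(u)=v\cdot(\hat y_u)\ac(0).
\]
Then $\gamma\ac=\sup_{c,v}\sup_{\cW_c}J$. We mostly suppress the pair in the notation and write $k=k_{c,v}$.

For a \emph{trial input} $w\in\cW_c$, let $\lambda_w$ be the periodic solution of
\begin{equation}\label{eq:adj}
-\dot\lambda=A_w\trans\lambda+(\delta_T-1/T)\,h'(\hat x_w)\trans v,
\end{equation}
where $\delta_T$ is the train of unit impulses at the multiples of $T$. Integration by parts gives
\begin{equation}\label{eq:green}
\int_0^T\lambda_w\cdot(\dot z-A_wz)\dif t=v\cdot\big(h'(\hat x_w)z\big)\ac(0)
\end{equation}
for every periodic Lipschitz $z$. In particular, $B_c\trans\lambda_c=k$. Define
\begin{gather*}
\cH_w(t,\nu)=\lambda_w(t)\cdot\Phi(\hat x_w(t),\nu),\qquad I_w(u)=\int_0^T\cH_w(t,u(t))\dif t,\\
N=K_TM_\Phi,\qquad L=2K_TM_h\norm FM_f\,(TN^2+2N)+2M_gN^2.
\end{gather*}

\begin{lemma}\label{le:incr}
For all $u,w\in\cW_c$,
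\[
|J(u)-J(w)-I_w(u)+I_w(w)|\le L\norm{u-w}_1^2.
\]
\end{lemma}

\begin{proof}
Let $z=\hat x_u-\hat x_w$, so that $\norm z_\infty\le N\norm{u-w}_1$. At interior points, Assumption~\ref{as:quad} and polarization bound the bilinear map $f''$ by $2M_f$. By continuity and Lemma~\ref{le:basic}(a), the bound holds at $(\hat x_w(t),\nu)$ for all $\norm\nu\le\ell$. Expanding $\Phi(\hat x_u,u)$ about $(\hat x_w,u)$, we obtain
\[
\big\Vert\dot z-A_wz-\Phi(\hat x_w,u)+\Phi(\hat x_w,w)\big\Vert
\le\norm FM_f\big(\norm z^2+2\norm z\norm{u-w}\big).
\]
Insert this in~\eqref{eq:green} and use $\norm{\lambda_w}_\infty\le2K_TM_h$, which follows from Lemma~\ref{le:basic}(b). Finally, $J(u)-J(w)$ differs from the right-hand side of~\eqref{eq:green} by at most $2M_g\norm z_\infty^2$.
\end{proof}

For $w\in\cW_c$ and $\mu\in\R^m$, define
\begin{multline}\label{eq:U}
U(w,\mu)=J(w)+\sup_{\theta\ge0}\Big\{-L\theta^2+\int_0^T\max_{\norm{\nu-c}\le a}
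\Big[\cH_w(t,\nu)-\cH_w(t,w(t))\\
-\mu\cdot(\nu-w(t))+2L\theta\norm{\nu-w(t)}\Big]\dif t\Big\}.
\end{multline}
Its evaluation needs one periodic solution, one adjoint solution, and only finite-dimensional maximizations.

A trial input $w$ is updated by the following \emph{median step}. Choose a minimizer $\mu$ of the convex function
\[
\cD_w(\mu)=\int_0^T\max_{\norm{\nu-c}\le a}\big[\cH_w(t,\nu)-\cH_w(t,c)-\mu\cdot(\nu-c)\big]\dif t,
\]
and let $w^+(t)$ be a measurable choice of the maximizing $\nu$. For a linear system, $\cD_w(\mu)=a\norm{k-\mu}_1$ and the step is the construction of \cite[Theorem~1]{pgh}.

\begin{definition}
A pair is \emph{extremal} if $D(k)=\Gamma^*$. It is \emph{regular} if $k-\med k$ has no zeros on $[0,T]$, or if $m=1$ and all its zeros on $[0,T]$ are simple.
\end{definition}

\begin{theorem}\label{th:exact}
Under Assumptions~\ref{as:set}--\ref{as:quad}, fix $T>0$ and $d<\ell$.
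\begin{enumerate}
\item[(a)] For $0<a\le\ell-d$ and any assignment of $w\in\cW_c$ and $\mu\in\R^m$ to the pairs,
\begin{equation}\label{eq:encl}
\sup_{c,v}J(w)\le\gamma\ac\le\sup_{c,v}U(w,\mu).
\end{equation}
\item[(b)] Let $\Gamma^*>0$. With $\mu=\med k$ and $w=c+a(k-\mu)/\norm{k-\mu}$, where $0/0=0$, the two bounds in~\eqref{eq:encl} differ by $o(a^2)$ as $a\to0$.
\item[(c)] Let $\Gamma^*>0$ and let all extremal pairs be regular. Then there are a neighborhood $\cN$ of the extremal pairs and constants $M_0>0$, $a_0\in(0,1/M_0)$ such that the following holds for $0<a\le a_0$. For every pair in $\cN$, median steps starting from $w_0=c$ produce $w_j\in\cW_c$ and multipliers $\mu_j$ with
\[
0\le U(w_j,\mu_j)-J(w_j)\le(M_0a)^{2j+1},\qquad j\ge1.
\]
The $w_j$ converge in $L^1$ to a fixed point $w^*$, with multiplier $\mu^*$, which is the only maximizer of $J$ on $\cW_c$. Moreover,
\[
\gamma\ac=\sup_{\cN}J(w^*)=\sup_{\cN}U(w^*,\mu^*).
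\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\sup_{\theta\ge0}(2L\theta Z-L\theta^2)=LZ^2$ for $Z\ge0$. Selecting the maximizers in~\eqref{eq:U} measurably, we get
\begin{equation}\label{eq:U2}
U(w,\mu)-J(w)=\sup_{u\in\cB_c}\Big\{I_w(u)-I_w(w)-T\mu\cdot\mean{u-w}+L\norm{u-w}_1^2\Big\}.
\end{equation}
On $\cW_c$ the term with $\mu$ vanishes, so Lemma~\ref{le:incr} gives $J\le U(w,\mu)$ there.

Before proving (b) and (c), we record how $\cH_w$ depends on $w$. All constants are independent of the pair, of $a$, and of the inputs. By~\eqref{eq:lip}, the difference $\lambda_w-\lambda_{\bar w}$ solves the adjoint equation of $A_w$ with a forcing of mass $O(\norm{w-\bar w}_1)$. Lemma~\ref{le:basic} then provides $M>0$ such that
\begin{equation}\label{eq:Hlip}
\norm{\partial_\nu\cH_w(t,\nu)-\partial_\nu\cH_{\bar w}(t,\nu)}\le M\norm{w-\bar w}_1
\end{equation}
for $0<t<T$ and $\norm{\nu-c}\le a$. Likewise, $\hat x_w-\hat x_c$ and $\lambda_w-\lambda_c$ are $O(a)$. By \eqref{eq:sys} and~\eqref{eq:adj}, so are their time derivatives on $(0,T)$. Therefore
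\begin{equation}\label{eq:Hclose}
\partial_\nu\cH_w=k+O(a),\qquad
\partial_t\partial_\nu\cH_w=\dot k+O(a),\qquad
\partial_\nu^2\cH_w=O(1).
\end{equation}

(b) By \eqref{eq:ball}, \eqref{eq:Hclose}, and $\norm{u-w}_\infty\le2a$, the expression in braces in~\eqref{eq:U2} is at most
\[
\int_0^T\Big(O(a)\norm{u-w}-\frac{\norm{k-\mu}}{2a}\norm{u-w}^2\Big)\dif t
\le O(a^2)\int_0^T\min\Big\{1,\frac a{\norm{k-\mu}}\Big\}\dif t.
\]
In view of~\eqref{eq:first}, both $J(w)$ and $U(w,\mu)$ thus equal $aD(k)+O(a^2)$. Hence, for small $a$, the pairs outside any given neighborhood of the extremal ones affect none of the three quantities in~\eqref{eq:encl}.

On the compact set of pairs with $D(k)\ge\Gamma^*/2$, the analytic function $k-\mu$ is not identically zero. The last integral is continuous in the pair and decreases to zero as $a\downarrow0$. By Dini's theorem it does so uniformly.

(c) By compactness it suffices to work near one extremal pair, with kernel $k^0$ and median $\mu^0$. Let $w\in\cW_c$, let $\mu$ and $w^+$ result from the median step, and put $\Psi(t,\nu)=\cH_w(t,\nu)-\mu\cdot\nu$. By~\eqref{eq:Hclose}, $\cD_w/a$ differs from the function $\mu\mapsto\norm{k-\mu}_1$ by $O(a)$ on all of $\R^m$. So $\mu\to\mu^0$, uniformly in $w$, as $a\to0$ and the pair approaches the extremal one. Consequently, $\partial_\nu\Psi\to k^0-\mu^0$ and $\partial_t\partial_\nu\Psi\to\dot k^0$ uniformly.

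Regularity now yields $\vartheta>0$ and a fixed finite partition of $(0,T)$ into intervals of two kinds. On the first kind, $\norm{\partial_\nu\Psi}\ge\vartheta$. On the second kind, $m=1$ and $\partial_t\partial_\nu\Psi$ has constant sign and modulus at least $\vartheta$.

\emph{Step 1: growth.} We claim that, for some $\vartheta_0>0$ and all small $a$,
\begin{equation}\label{eq:growth}
\int_0^T\big[\Psi(t,w^+)-\Psi(t,u)\big]\dif t\ge\frac{\vartheta_0}a\norm{u-w^+}_1^2,\qquad u\in\cB_c.
\end{equation}
By the Cauchy--Schwarz inequality it is enough to prove this on each interval separately.

On an interval of the first kind, $w^+(t)$ lies on the boundary of the ball, and $\partial_\nu\Psi$ is an outer normal there. Taylor's formula and~\eqref{eq:ball} bound the integrand below by $(\vartheta/(2a)-O(1))\norm{u-w^+}^2$. Another use of the Cauchy--Schwarz inequality gives the claim.

On an interval of the second kind we may assume $\partial_t\partial_\nu\Psi\ge\vartheta$, reversing time if necessary. Then
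\[
\Psi(t,\bar\nu)-\Psi(t,\nu)\ge\Psi(\tau,\bar\nu)-\Psi(\tau,\nu)+\vartheta(t-\tau)(\bar\nu-\nu)
\]
whenever $(t-\tau)(\bar\nu-\nu)\ge0$. Take $\bar\nu=w^+(\tau)$ and use the maximality of $w^+$ at both times. This gives
\begin{equation}\label{eq:super}
\Psi(t,w^+(t))-\Psi(t,\nu)\ge\vartheta(t-\tau)\big(w^+(\tau)-\nu\big),
\end{equation}
which is also trivially true when its right-hand side is negative. The choice $\nu=w^+(t)$ shows that $w^+$ is nondecreasing. Extend it by $c-a$ to the left of the interval and by $c+a$ to the right; then \eqref{eq:super} holds for all $\tau\in\R$. Taking $\tau=t\pm\eta$ with $\eta>0$, we see that the integrand in~\eqref{eq:growth} is at least
\[
\vartheta\eta\Big(|u(t)-w^+(t)|-\big[w^+(t+\eta)-w^+(t-\eta)\big]\Big).
\]
The square bracket integrates to at most $4a\eta$. If $Z$ is the integral of $|u-w^+|$ over the interval, the choice $\eta=Z/(8a)$ gives the lower bound $\vartheta Z^2/(16a)$. This proves~\eqref{eq:growth}.

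\emph{Step 2: the mean is preserved.} For $e\in\R^m$, inequality~\eqref{eq:growth} implies
\[
\cD_w(\mu+e)\le\cD_w(\mu)-Te\cdot\mean{w^+-c}+\sup_{Z\ge0}\big(\norm eZ-\vartheta_0Z^2/a\big).
\]
The last term is $O(\norm e^2)$, and $\mu$ is a minimizer. Hence $\mean{w^+}=c$. Thus $w^+\in\cW_c$ and
\begin{equation}\label{eq:growth2}
I_w(w^+)-I_w(u)\ge(\vartheta_0/a)\norm{u-w^+}_1^2,\qquad u\in\cW_c.
\end{equation}
In particular, $w^+$ does not depend on the choices made in the step.

\emph{Step 3: contraction.} Add \eqref{eq:growth2} for $w$ with $u=\bar w^+$ to the same inequality for $\bar w$ with $u=w^+$. By~\eqref{eq:Hlip},
\[
\norm{w^+-\bar w^+}_1\le\frac{Ma}{2\vartheta_0}\norm{w-\bar w}_1.
\]
The set $\cW_c$ is closed in $L^1$. For small $a$, the iterates therefore converge to a fixed point $w^*$, and $\norm{w_j-w_{j-1}}_1\le aT(Ma/(2\vartheta_0))^{j-1}$.

\emph{Step 4: the gap.} Let $a$ be so small that $L\le\vartheta_0/(2a)$. From \eqref{eq:U2}, \eqref{eq:Hlip}, and~\eqref{eq:growth},
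\[
U(w^+,\mu)-J(w^+)\le\sup_{Z\ge0}\Big(M\norm{w^+-w}_1Z-\frac{\vartheta_0}{2a}Z^2\Big)
=\frac{M^2a}{2\vartheta_0}\norm{w^+-w}_1^2.
\]
This gives the stated rate and the equality $U(w^*,\mu^*)=J(w^*)$. Lemma~\ref{le:incr} and~\eqref{eq:growth2} give $J(u)\le J(w^*)-\vartheta_0\norm{u-w^*}_1^2/(2a)$ on $\cW_c$, so $w^*$ is the only maximizer. The pairs outside $\cN$ were excluded in the proof of (b).
\end{proof}

\begin{remark}
The bounds~\eqref{eq:encl} hold at every amplitude, so they can be used without knowing $a_0$. Regularity involves only the linearization. For $m=p=1$, $d=0$, and fixed $A_0$ and $C_0\ne0$, it holds for almost all $(T,B_0)$. To see this, use $b=(I-\ee^{A_0T})^{-1}B_0$ as a parameter. For almost every $b$, the function $C_0\ee^{A_0t}b$ is nonconstant and has countably many critical values. The time in $[0,T]$ that it spends above one of them, minus $T/2$, is piecewise linear in $T$ with slopes $\pm1/2$. Hence the median is a critical value for only countably many $T$, and Fubini's theorem applies.
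\end{remark}

\section{Input-Affine Case}\label{se:affine}

\subsection{Nondegeneracy Conditions}

We now drop the smallness of the ripple and consider systems~\eqref{eq:sys} of the form
\begin{equation}\label{eq:affine}
\dot x=\phi(x)+u\,\psi(x),\qquad y=h(x),\qquad u\in\R.
\end{equation}
The dimensions $n$ and $p$ remain arbitrary. Fix $d<\ell$. Each component of the PAG has its own assumption; $L_\phi$ and $L_\psi$ denote Lie derivatives.

\begin{assumption}\label{as:ac}
For some $r\ge1$ we have $L_\psi L_\phi^jh\equiv0$ for $0\le j<r-1$, and the function $\beta=L_\psi L_\phi^{r-1}h$ satisfies $\beta^*:=\max_{|c|\le d}\norm{\beta(\hat x_c)}>0$.
\end{assumption}

For the DC component we adjoin the integral of the output to the state. On $\R^{n+p}$, let
\[
X=(\phi,h),\qquad Y_0=(\psi,0),\qquad Y_{j+1}=[X,Y_j],
\]
where $[X,Y]=Y'X-X'Y$. All these vector fields depend on $x$ only.

\begin{assumption}\label{as:dc}
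For some $q\ge1$ we have $[Y_0,Y_j]\equiv0$ for $1\le j<2q-1$, and the vector
\[
\kappa(c)=(-1)^q\begin{bmatrix}-C_cA_c^{-1}&I\end{bmatrix}[Y_0,Y_{2q-1}](\hat x_c)\in\R^p
\]
satisfies one of the following:
\begin{itemize}
\item $\gamma_0>0$, and $h(\hat x_c)\cdot\kappa(c)\ne0$ at every $c\in[-d,d]$ with $\norm{h(\hat x_c)}=\gamma_0$;
\item $\gamma_0=0$, and $\kappa$ is not identically zero on $[-d,d]$.
\end{itemize}
\end{assumption}

For $r=q=1$ no identities are imposed, and only the nonvanishing conditions remain. Larger $r$ and $q$ accommodate an input that acts through several integrations.

\subsection{Optimality of the Square Wave}

We use the phase $s=\Omega t$, where $\Omega=2\pi/T$. Call a function $k$ on the circle $\R/2\pi\mathbb Z$ \emph{balanced} if, for some $\mu$, it is above $\mu$ on an open half-circle and below $\mu$ on the opposite one. This property is preserved by shifts, by adding constants, and by nonzero factors. For a balanced $k$, the only maximizer in~\eqref{eq:dual} is the shifted square wave $a\sign(k-\mu)$.

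The Bernoulli kernels and the Favard constants are
\[
b_r(s)=2\sum_{j\ge1}\frac{\cos(js+r\pi/2)}{j^r},\qquad
\mathcal K_r=\min_\mu\mean{|b_r-\mu|};
\]
for instance, $\mathcal K_1=\pi/2$ and $\mathcal K_2=\pi^2/8$. The next lemma shows that these kernels stay balanced under perturbation. This is what turns an asymptotic expansion into an exact statement.

\begin{lemma}\label{le:balanced}
Let $E$ be Lipschitz on $[0,2\pi]$.
\begin{enumerate}
\item[(a)] If $E(0)=E(2\pi)$ and $|E'|\le1/2$, then $\cos s+E(s)$ is balanced.
\item[(b)] If $|E'|\le1/4$, and either $r=1$ or $E(0)=E(2\pi)$, then $b_r+E$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k=\cos+E$. By the intermediate value theorem, $k(s_0)=k(s_0+\pi)=:\mu$ for some $s_0$. Then $2\mu=E(s_0)+E(s_0+\pi)$. The distances on the circle from any $s$ to $s_0$ and to $s_0+\pi$ add up to $\pi$, so $|E(s)-\mu|\le\pi/4$. Thus $k-\mu$ has the sign of $\cos s$ where $|\cos s|>\pi/4$. On the two remaining arcs $|\sin s|>0.6$, so $k$ is strictly monotone there. Hence $s_0$ and $s_0+\pi$ are the only zeros of $k-\mu$, which takes both signs.

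(b) Write $\tau=s-\pi\in(-\pi,\pi)$. For $r=1$ we have $b_1=\tau$, and $b_1+E$ is strictly increasing. For $r\ge4$, the higher harmonics of $b_r/2$ have a derivative bounded by $\sum_{j\ge2}j^{-3}<0.21$, and (a) applies to a shift of $(b_r+E)/2$.

For $r=2$ and $r=3$, the function $P=b_r-\med b_r$ equals $\pi^2/8-\tau^2/2$ and $\tau(\tau^2-\pi^2)/6$, respectively. Each has one increasing and one decreasing arc on the circle, and takes values above $1$ and below $-1$. Moreover, $|P'|\le1/4$ implies $|P|>1$: it forces $|\tau|\le1/4$ for $r=2$, and $2.78<\tau^2<3.8$ for $r=3$. So $\{|P|\le\pi/4\}$ consists of two arcs, on which $P+E$ is strictly monotone. The median $\mu$ of $P+E$ lies between $\min E$ and $\max E$, whence $|E-\mu|\le\pi/4$. As in (a), $P+E-\mu$ has exactly two zeros and takes both signs. The zeros are antipodal because $\mu$ is the median.
\end{proof}

In the rest of this section $u=c+w$, where $|c|\le d$, $\mean w=0$, and $\norm w_\infty\le a\le\ell-d$. Constants in $O(\cdot)$ do not depend on $T\le1$, $a$, $w$, or the pair $(c,v)$. Let $\zeta_u$ be the periodic solution of
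\[
-\dot\zeta=A_u\trans\zeta+h'(\hat x_u)\trans v,
\]
so that $\zeta_c=-(C_cA_c^{-1})\trans v$.

\begin{lemma}\label{le:ripple}
Both $\hat x_u-\hat x_c$ and $\zeta_u-\zeta_c$ are $O(T\norm w_\infty)$.
\end{lemma}

\begin{proof}
The function $W(t)=\int_0^tw\dif\tau$ is periodic and bounded by $T\norm w_\infty$. Let $x=\hat x_{c+\theta w}$ and $z=\partial_\theta x$. Then $\dot z=A_{c+\theta w}z+\psi(x)w$. Since $\dot x=O(1)$, the function $z-\psi(x)W$ solves the same linear equation with a forcing $O(T\norm w_\infty)$. Lemma~\ref{le:basic}(b) and integration in $\theta$ give the first claim.

It follows that $A_u-A_c=w\psi'(\hat x_c)+O(T\norm w_\infty)$. Hence $\zeta_u-\zeta_c+W\psi'(\hat x_c)\trans\zeta_c$ solves the adjoint equation of $A_u$ with a forcing $O(T\norm w_\infty)$, and Lemma~\ref{le:basic}(b) applies again.
\end{proof}

\begin{theorem}\label{th:square}
Let system~\eqref{eq:affine} satisfy Assumptions~\ref{as:set} and~\ref{as:contr}, and fix $d<\ell$. In each of the following cases there is $T_0>0$ such that the statement holds for all $T\le T_0$ and all $a\in(0,\ell-d]$.
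\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:ac},
\begin{equation}\label{eq:sqac}
\gamma\ac=\max_{|c|\le d}\big\Vert(\hat y_{c+a\sq})\ac\big\Vert_\infty,
\end{equation}
and every worst-case input is a time shift of some $c+a\sq$. Moreover,
\[
\gamma\ac=\mathcal K_r\,\beta^*a\,(T/2\pi)^r\,(1+O(T)).
\]
\item[(b)] Under Assumption~\ref{as:dc},
\begin{equation}\label{eq:sqdc}
\gamma\dc=\max\Big\{\gamma_0,\ \max_{|c|\le d}\big\Vert(\hat y_{c+a\sq})\dc\big\Vert\Big\},
\end{equation}
and every worst-case input is either constant or a time shift of some $c+a\sq$. If $h(\hat x_c)\cdot\kappa(c)<0$ at every $c$ attaining $\gamma_0$, then $\gamma\dc=\gamma_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set of inputs is weak$^*$ sequentially compact. The periodic solutions are uniformly Lipschitz and unique in $\cS$, and \eqref{eq:affine} is affine in $u$. So weak$^*$ convergence of inputs implies uniform convergence of periodic solutions, and both suprema are attained. We use the following necessary condition. If $c+w$ maximizes a functional on the convex set $\cW_c$, and its derivative there in a direction $\delta u$ is $\mean{k\,\delta u}$, then $w$ is a maximizer in~\eqref{eq:dual}.

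(a) Let $J$ be as in Section~\ref{se:general}. By Assumption~\ref{as:ac}, the $r$-th derivative of $\hat y_u$ is $G(\hat x_u,u)$, where $G(x,u)=L_\phi^rh(x)+u\beta(x)$. In particular, $G(\hat x_c,c)=0$. Parseval's identity and Lemma~\ref{le:ripple} give
\begin{equation}\label{eq:favard}
\Omega^rJ(u)=\mean{b_r\,v\cdot G(\hat x_u,u)}=\big(v\cdot\beta(\hat x_c)\big)\mean{b_rw}+O(aT).
\end{equation}
By~\eqref{eq:dual}, this proves the asymptotic formula. It also shows that, for small $T$, every maximizing triple $(c,v,w)$ has $|v\cdot\beta(\hat x_c)|\ge\beta^*/2$.

At such a triple, let $\chi$ be the periodic solution of $-\dot\chi=A_u\trans\chi+b_r\,\partial_xG(\hat x_u,u)\trans v$. We differentiate the exact middle expression in~\eqref{eq:favard} by Lemma~\ref{le:basic}(c) and integrate by parts. The derivative is $\mean{k\,\delta u}$ with
\[
k=\big(v\cdot\beta(\hat x_c)\big)b_r+E,\qquad
E=b_r\,v\cdot\big(\beta(\hat x_u)-\beta(\hat x_c)\big)+\chi\cdot\psi(\hat x_u).
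\]
By Lemma~\ref{le:basic}(b), $\chi=O(1)$. So the time derivatives of $\chi$ and $\hat x_u$ are $O(1)$, and their derivatives in $s$ are $O(T)$. Together with Lemma~\ref{le:ripple}, this gives $\mathrm dE/\mathrm ds=O(T)$ on $(0,2\pi)$. For $r\ge2$, $E$ is continuous on the circle. By Lemma~\ref{le:balanced}(b), $k$ is balanced for small $T$. Hence $w$ is a shift of $a\sq$.

(b) We now maximize $\bar J(u)=v\cdot\mean{\hat y_u}$. Its derivative is $\mean{k_u\,\delta u}$ with $k_u=\zeta_u\cdot\psi(\hat x_u)$. The vector $P=(\zeta_u,v)$ satisfies $\dot P=-(X'+uY_0')\trans P$, so along $\hat x_u$
\[
\frac{\mathrm d}{\mathrm dt}(P\cdot Y_j)=P\cdot\big(Y_{j+1}+u[Y_0,Y_j]\big).
\]
Since $k_u=P\cdot Y_0$, Assumption~\ref{as:dc} yields $k_u^{(2q)}=P\cdot(Y_{2q}+u[Y_0,Y_{2q-1}])$. This expression vanishes for the constant input $c$. By Lemma~\ref{le:ripple},
\begin{equation}\label{eq:kode}
(-1)^qk_u^{(2q)}=\varkappa w+e,\qquad \varkappa=v\cdot\kappa(c),\qquad \norm e_\infty=O(T\norm w_\infty).
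\end{equation}
Let $w_j$ and $e_j$ now denote the complex Fourier coefficients. For $j\ne0$, the $j$-th coefficient of $\Omega^{2q}k_u$ is $(\varkappa w_j+e_j)/j^{2q}$. Integrating the derivative of $\bar J$ along $c+\theta w$, we obtain
\begin{equation}\label{eq:value}
\Omega^{2q}\big(\bar J(u)-\bar J(c)\big)=\frac\varkappa2\,Q(w)+O(a^2T),\qquad
Q(w)=\sum_{j\ne0}\frac{|w_j|^2}{j^{2q}}.
\end{equation}
Note that $0\le Q(w)\le a^2$ and $Q(a\sq)\ge8a^2/\pi^2$.

From here on, $(c,v,w)$ is a maximizing triple. We first show that $|\varkappa|$ is bounded below for small $T$, uniformly in $a$. Suppose that $\gamma_0>0$. Then $\gamma_0\le\bar J(u)=v\cdot h(\hat x_c)+O(T)$. As $T\to0$, the pair therefore approaches the compact set of pairs with $h(\hat x_c)=\gamma_0v$. On that set $\varkappa=h(\hat x_c)\cdot\kappa(c)/\gamma_0\ne0$. Suppose next that $\gamma_0=0$. Then $\bar J(c)=0$ for all pairs. Comparison in~\eqref{eq:value} with a square wave, at the pair that maximizes $v\cdot\kappa(c)$, gives $\varkappa\ge(8/\pi^2)\max_c\norm{\kappa(c)}-O(T)$.

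\emph{Case $\varkappa>0$.} Comparison with $c+a\sq$ in~\eqref{eq:value} gives $Q(w)\ge(8/\pi^2-O(T))a^2\ge0.81a^2$ for small $T$. Put $V=2|w_1|^2/a^2$. By Parseval's identity, $0.81\le V+(1-V)/4$, so $V\ge0.746$. Consider the function $\Omega^{2q}k_u/(\varkappa a)$. Its first harmonic has amplitude at least $\sqrt{2V}-O(T)\ge1.22-O(T)$. By the Cauchy--Schwarz inequality, the sum of its higher harmonics has an $s$-derivative bounded by
\[
\big(\sqrt{1-V}+O(T)\big)\Big(\sum_{|j|\ge2}j^{-2}\Big)^{1/2}\le0.58+O(T).
\]
Since $0.58/1.22<1/2$, Lemma~\ref{le:balanced}(a) shows that $k_u$ is balanced for small $T$. Hence $w$ is a shift of $a\sq$.

\emph{Case $\varkappa<0$.} Let $\mu=\med k_u$. The necessary condition gives $\mean{(k_u-\mu)w}=a\mean{|k_u-\mu|}$. Multiply~\eqref{eq:kode} by $k_u-\mu$, average, and integrate by parts $q$ times:
\[
0\le\big\langle(k_u^{(q)})^2\big\rangle\le a\big(\varkappa+O(T)\big)\mean{|k_u-\mu|}.
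\]
For small $T$ this forces $k_u\equiv\mu$. Then \eqref{eq:kode} gives $|\varkappa|\norm w_\infty=O(T\norm w_\infty)$, so $w=0$.

The two cases prove~\eqref{eq:sqdc}. Under the last hypothesis in (b), only the second case occurs for small $T$.
\end{proof}

\begin{remark}
The restriction on the period cannot be dropped. For the linear system with impulse response $2\ee^{-t}\cos t$ and $T=4\pi$, the only maximizer in~\eqref{eq:dual} for $v=1$ is $a\sign\cos t$, which switches four times per period. Neither can Assumption~\ref{as:dc} be dropped. For $\dot x=-x+u$, $y=x+x^3$, and $d=0$, the right-hand side of~\eqref{eq:sqdc} is zero by symmetry. Yet $\gamma\dc>0$ for every $T$ and $a>0$: take a small smooth periodic $x$ with $\mean x=0\ne\mean{x^3}$, and put $u=\dot x+x$.
\end{remark}

\section{Example}\label{se:example}

\subsection{The Phase-Locked Loop}

The circuit studied in~\cite{pgh} has bandwidth $\omega_b=20\pi$~rad/s and damping $1/\sqrt2$. In the time unit $\sqrt2/\omega_b$, its equations are
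\begin{equation}\label{eq:pll}
\dot\theta=2v_q+\omega,\qquad\dot\omega=2v_q,\qquad
v_q=-\sin\theta+u_1\cos\theta+u_2\sin\theta,\qquad y=\theta.
\end{equation}
The grid period $0.02$~s becomes $T_g=0.4\pi/\sqrt2<0.889$. We take $\ell=0.1$. Assumptions~\ref{as:set} and~\ref{as:contr} are checked at this level in \cite[Section~VI]{pgh}, and we take them as given.

The equilibrium satisfies $\tan\theta_c=c_1/(1-c_2)$, so Theorem~\ref{th:twosided} gives $\gamma\dc=\arcsin d+O(a^2)$. The transfer matrix at $\hat x_c$ is a unit row vector times
\[
\frac{2s+2}{s^2+V_c(2s+2)},\qquad V_c=\sqrt{c_1^2+(1-c_2)^2}.
\]
Thus $\Gamma^*$ is the largest linear AC gain over the loop gains $V_c\in[1-d,1+d]$. Theorem~\ref{th:exact}(b) determines $\gamma\ac$ up to $o(a^2)$. Part~(c) does not apply when both channels are active, because $k_{c,v}$ then runs along a line and meets its median.

\subsection{Exact PAG for One Channel}

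Let $u_2=0$ and $u=u_1$; this is the channel seen by the linearization at the origin. For the AC component, the periods covered then include the grid period.

\begin{proposition}
Let~\eqref{eq:pll} with $u_2=0$ satisfy Assumptions~\ref{as:set} and~\ref{as:contr} for $\ell=0.1$.
\begin{enumerate}
\item[(a)] Formula~\eqref{eq:sqac} holds for all $T\le T_g$ and $d+a\le0.1$.
\item[(b)] For each $d\in(0,0.1)$ there is $T_0>0$ such that $\gamma\dc=\arctan d$ for all $T\le T_0$ and $a\le0.1-d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The periodic angle $\theta$ is the convolution of $\theta-\sin\theta+u\cos\theta$ with $H(t)=2\ee^{-t}\cos t$, and
\[
\int_0^\infty|H|\dif t=1+\frac{2\ee^{-\pi/2}}{1-\ee^{-\pi}}<1.44.
\]
So $\norm\theta_\infty\le1.44(0.1+\norm\theta_\infty^3/6)$, which excludes the value $0.15$. Scaling the input up from zero, we conclude that $\norm\theta_\infty<0.15$ and $|v_q|\le0.25$. Periodicity gives $\mean{v_q}=\mean\omega=0$. Hence $|\omega|\le T/4$ and $|\dot\theta|<0.73$.

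Let $H_T(t)=\sum_{j\ge0}H(t+jT)$ on $[0,T]$, and let $z=(-1+\ii)T$. In terms of the Bernoulli polynomials $\mathsf B_j$,
\[
-\frac T2\dot H_T(t)=\operatorname{Re}\frac{z\ee^{zt/T}}{\ee^z-1}
=\sum_{j\ge0}\frac{\mathsf B_j(t/T)}{j!}\operatorname{Re}z^j.
\]
The term $j=0$ equals $1$, the term $j=1$ is at least $-0.445$, and the term $j=2$ vanishes. For $j\ge3$ we have $|\mathsf B_j|/j!\le2.41(2\pi)^{-j}$, and $|z|\le0.4\pi$, so the remaining terms sum to less than $0.025$ in modulus. Therefore $\check H(t)=H_T(T-t)$ increases on $(0,T)$ with slope above $1.19$. It rises by $H(0)=2$ in total. Thus $|\check H\ac|\le2$, and the variation of $\check H$ on the circle is $4$.

A variation $\delta u$ produces $\delta\theta=H_T*(\varrho\,\delta\theta+\delta u\cos\theta)$. Here $*$ is periodic convolution and $\varrho=1-\cos\theta-u\sin\theta$, so $|\varrho|<0.03$. By transposition,
\[
(\delta\theta)\ac(0)=\int_0^T\chi\cos\theta\;\delta u\dif t,\qquad
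\chi=\check H\ac+\check H*(\varrho\chi).
\]
The equation for $\chi$ is a contraction, and $\norm\chi_\infty\le2/(1-1.44\cdot0.03)<2.1$. On $(0,T)$ it gives $\dot\chi\ge1.19-4\cdot0.03\cdot2.1>0.93$. Consequently,
\[
\frac{\mathrm d}{\mathrm dt}(\chi\cos\theta)\ge0.93\cdot0.98-2.1\cdot0.15\cdot0.73>0.
\]
The kernel $\chi\cos\theta$ is therefore balanced for every admissible input. The existence argument and the necessary condition from the proof of Theorem~\ref{th:square} give~\eqref{eq:sqac}.

(b) With $f_1=(2,2,0)$ and $f_2=(1,0,1)$ we have $Y_0=f_1\cos\theta$ and $Y_1=(2-\omega\sin\theta)f_1-2f_2\cos\theta$. At an equilibrium, $\omega=0$ and $\theta_c=\arctan c$, and
\[
[Y_0,Y_1]=4\sin\theta_c\,\big((1-\cos\theta_c)f_1+f_2\cos\theta_c\big),\qquad
-C_cA_c^{-1}=\begin{bmatrix}0&\tfrac12\cos\theta_c\end{bmatrix}.
\]
For $q=1$ this gives $\kappa(c)=-4\sin\theta_c\cos\theta_c\,(2-\cos\theta_c)$. The value $\gamma_0=\arctan d$ is attained at $c=\pm d$, where $\theta_c\kappa(c)<0$. The last claim of Theorem~\ref{th:square}(b) applies.
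\end{proof}

In this channel, sufficiently fast ripple adds nothing at all to the worst mean phase error caused by an offset.

\section{Conclusions}

The nonlinear PAG of a contractive system is determined, up to terms quadratic in the ripple, by its equilibria and the linearizations at them. Under a regularity condition and for small ripple, iterating the median construction gives the AC component exactly. For nondegenerate input-affine systems with one input and a short period, both components reduce to a search over the offset of a square wave or a constant. Some questions remain open. We have not evaluated the thresholds $a_0$ and $T_0$ in general, and outside the setting of Theorem~\ref{th:square} the DC component is only enclosed. The exact worst case at short periods with several inputs, as in the two-channel phase-locked loop, is a natural next problem.

\end{document}
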